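# Qualification and Convergence Rates of Box Constrained Tikhonov Regularization: Two X-rays versus Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tikhonov regularization under the constraint $0\le x\le 1$ is studied for the X-ray transform of the disc in $m$ directions, normalized so that its range is closed. For $m=2$ all solutions are qualified in the sense of Chavent and Kunisch, and the sharp worst-case rate $\delta^{1/4}$ holds without any source condition. For any $m\ge3$ directions and a constant a-priori guess in $[0,1]$, there is a uniquely determined polygonal set which is not qualified and for which the best parameter choice gives the exact order $(\log 1/\delta)^{-1/4}$. In the same setting the minimum norm solution depends discontinuously on the data, and convergence to a qualified solution can be arbitrarily slow.

**Keywords.** Regularization, box constraints, constraint qualification, lower bounds, tomography.

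## 1 Introduction

This note asks what remains of the convergence theory for constrained least squares problems when its qualification and regularity hypotheses are removed. For a bounded linear operator $A$ and a closed convex set $C$, the problem

$$(\mathcal P)\qquad \min \|Ax-z\|^2 \text{ over } x\in C$$

is approximated by

$$(\mathcal P_\epsilon)\qquad \min \|Ax-z'\|^2+\epsilon^2\|x-x_0\|^2 \text{ over } x\in C,$$

where $\|z'-z\|\le\delta$. Write $X$ for the solution set of $(\mathcal P)$, $\hat x$ for its element nearest to $x_0$, and $x_\epsilon(z')$ for the solution of $(\mathcal P_\epsilon)$.

Chavent and Kunisch [CK] call $x\in X$ *qualified* if the tangent cones satisfy $T(X,x)=\ker A\cap T(C,x)$. They verify this when $C$ is given by finitely many linear inequalities. They show that a qualified $\hat x$ satisfies

$$(\mathbf N)\qquad x_0-\hat x\in\overline{\operatorname{rg}A^*+T(C,\hat x)^-},$$

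where the superscript denotes the polar cone, and they obtain the rate $O(\sqrt\delta)$ under

$$(\mathbf R)\qquad x_0-\hat x\in\operatorname{rg}A^*+T(C,\hat x)^-.$$

Without constraints, all three conditions are automatic when $A$ has closed range. One might hope that they, or at least some rate, survive the addition of pointwise bounds. We decide this for $C=\{0\le x\le1\}$ and the X-ray transform of the disc in $m\ge2$ directions. The error is measured by

$$\mathcal E(\delta)=\sup_{\|z'-z\|\le\delta}\ \inf_{\epsilon>0}\|x_\epsilon(z')-\hat x\|,$$

so that lower bounds apply to every parameter choice. In all examples $x_0$ is an arbitrary constant in $[0,1]$. We prove the following.

- For $m=2$ every solution is qualified, and $\mathcal E(\delta)=O(\delta^{1/4})$ for all $z$ and $x_0$. A half disc attains this order.
- For any $m\ge3$ directions there is a polygonal set, uniquely determined in $C$ by its data, for which (N) fails and $\mathcal E(\delta)$ has the exact order $(\log1/\delta)^{-1/4}$. For the three directions given by $s$, $t$ and $s+t$ it is the part of $\{s^2+st+t^2>4|st|\}$ inside a hexagon.
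- For $m=3$ every Hölder exponent in $(0,\frac14)$ occurs, up to a logarithmic factor, for a union of four sectors.
- For any $m\ge3$ directions $\hat x$ is a discontinuous function of the data, and $\mathcal E(\delta)$ can decay arbitrarily slowly even if the solution is unique and qualified.

The examples for $m\ge3$ come from one construction. If a sum of bounded functions of $s$, $t$ and $s+t$ is nonzero almost everywhere, then no nontrivial null function of $A$ shares its sign. The singular sum $|s|^{-b}+|t|^{-b}-K|s+t|^{-b}$, however, does share its sign with a null function, which can be chosen bounded if $b>2$. The logarithmic rate appears at $b=2$.

Earlier rate results for constrained problems [N, CK, FH] assume (R) or a related source condition. For pointwise bounds, [WW, vDn] partly replace it by a condition on $A^*(z-A\hat x)$, which gives no additional information for attainable data.

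Uniqueness of sets with given projections is studied in [L, FLRS, K1, K2]. The sign argument just mentioned is the additivity criterion of [FLRS]. That paper also observes, for the coordinate marginals in $\mathbf R^n$ with $n\ge3$, that monotone limits of sets of uniqueness need not be sets of uniqueness. This is a qualitative precursor of Theorem 11(i). For finite lattice sets, stability estimates for two directions are given in [vDl], and instability for three or more is shown in [AGT] by a sequence of examples of growing size. To our knowledge, neither the rates at fixed objects obtained here nor the results on qualification were known.

Section 2 reduces two-sided error bounds to two hypotheses. Section 3 treats two directions, and Section 4 treats three or more.

## 2 Preliminaries

**(i) The operator.** Let $\Omega$ be the open unit disc, $E=L^2(\Omega)$, $F=E^m$ and

$$C=\{x\in E:0\le x\le1\}.$$

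Hilbert norms are written $\|\cdot\|$, and $L^p$ norms $\|\cdot\|_p$. Let $\ell_1,\dots,\ell_m$ be pairwise independent linear forms on $\mathbf R^2$. Let $P_i$ be the orthogonal projection of $E$ onto the functions of $\ell_i$; it averages over the chords $\ell_i=\text{const}$. Put $Ax=(P_1x,\dots,P_mx)$. Then

$$\Big|\int_\Omega e\,f(\ell_i)\Big|\le\|Ae\|\,\|f(\ell_i)\|\qquad\text{for } e,\ f(\ell_i)\in E. \tag{1}$$

The sum of the ranges of the $P_i$ is closed [HS], so $A$ has closed range. Without the constraint the error would therefore be $O(\delta+\epsilon^2)$. This fact is not needed in the proofs.

Constants in $\lesssim$, $\gtrsim$ and $\sim$, and constants named $c$, are positive and depend only on the directions and on the exponent $b$ of Section 4.

**(ii) The regularized problem.** Since $C$ is weakly compact, $(\mathcal P)$ is solvable for every $z\in F$. We write $\hat x(z)$ when the dependence on $z$ matters. For any closed convex constraint set for which $(\mathcal P)$ is solvable,

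$$x_\epsilon(z)\to\hat x(z)\text{ in }E\quad\text{as }\epsilon\to0, \tag{2}$$

see [N] and [CK, Remark 8].

Let $e=\hat x-x_\epsilon(z')$. Compare the costs of $x_\epsilon(z')$ and $\hat x$ in $(\mathcal P_\epsilon)$, and use that $A\hat x$ is the projection of $z$ onto $A(C)$. As in [CK, proof of Theorem 7], this gives

$$\|Ae\|^2+\epsilon^2\|e\|^2\le2\delta\|Ae\|+2\epsilon^2\|e\|\,\|x_0-\hat x\|.$$

Hence

$$\|Ae\|\le2\delta+\epsilon\|x_0-\hat x\|. \tag{3}$$

The next lemma is a standard device in bang-bang control; compare [WW].

**Lemma 1.** *On a finite measure space let $e\in L^2$, let $v\ge0$ be bounded and measurable, and assume $\operatorname{meas}\{e\ne0,\ v<\lambda\}\le\kappa\lambda$ for all $\lambda>0$. With $W=\int|e|v$,*

$$\|e\|_1^2\le4\kappa\|e\|_\infty W,\qquad \|e\|_1^3\le8\kappa\|e\|^2W.$$

**Proof.** We may assume $e\ne0$, so that $W>0$. For $\lambda=2W/\|e\|_1$ the set $\{v\ge\lambda\}$ carries at most half of $\|e\|_1$. The remainder is at most $\kappa\lambda\|e\|_\infty$, and also at most $(\kappa\lambda)^{1/2}\|e\|$. □

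**(iii) Characteristic functions as solutions.** Let $S\subset\Omega$ be measurable, let $z=A1_S$, and let $x_0$ be a constant in $[0,1]$.

A function is *adapted* to $S$ if it is nonnegative on $S$ and nonpositive elsewhere. Thus $-T(C,1_S)$ consists of the adapted elements of $E$, and $1_S-C$ of those which are bounded by $1$ in modulus. A *perturbation* of $S$ is an adapted $u$ with $\|u\|_\infty\le\frac12$ and $\int u=0$.

**Lemma 2.** *If $u$ is a perturbation of $S$ and $x\in C$ satisfies $\|x-x_0\|^2\le\|1_S-u-x_0\|^2+\gamma$, then*

$$\|1_S-x\|_1\ge\tfrac14\|u\|_1-\tfrac12\gamma.$$

**Proof.** For adapted $e$,

$$\Gamma(e):=\|1_S-x_0\|^2-\|1_S-e-x_0\|^2=\|e\|_1+(1-2x_0)\int e-\|e\|^2.$$

Hence $\Gamma(e)\le2\|e\|_1$ and $\Gamma(u)\ge\frac12\|u\|_1$. The assumption says that $\Gamma(1_S-x)\ge\Gamma(u)-\gamma$. □

**Lemma 3.** *Let $v\ge0$ be bounded with $\operatorname{meas}\{v<\lambda\}\le\kappa\lambda$ for all $\lambda>0$. Let $G,H$ be positive functions on $(0,\eta_0]$ such that $H(0+)=0$ and $G^3/H$ is nondecreasing. Assume for every $\eta\in(0,\eta_0]$:*

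(H1) *there is a perturbation $u_\eta$ of $S$ with $\|Au_\eta\|\le\eta$ and $\|u_\eta\|_1\ge G(\eta)$;*

(H2) *$\int|e|v\le H(\eta)$ for all $e\in1_S-C$ with $\|Ae\|\le3\eta$.*

*Then $X=\{1_S\}$. If $\|z'-z\|\le\delta$ and $\delta+\epsilon\le\eta_0$, then*

$$\|x_\epsilon(z')-1_S\|^4\le4\kappa H(\delta+\epsilon). \tag{4}$$

*If $0<\delta\le\eta_0$ and $z'=A(1_S-u_\delta)$, then for every $\epsilon>0$*

$$\|x_\epsilon(z')-1_S\|^2\ge\min\Big\{\frac{9\eta_0^2}{m},\ \frac{G(\delta)^3}{512\,\kappa H(\delta)}\Big\}. \tag{5}$$

**Proof.** Step 1. If $e\in1_S-C$ and $Ae=0$, then (H2) gives $e=0$. Thus $X=\{1_S\}$. Since $\|x_0-1_S\|\le\sqrt\pi$, and $\|e\|^2\le\|e\|_1$ on $1_S-C$, estimate (4) follows from (3), (H2) and Lemma 1.

Step 2. Put $x=x_\epsilon(z')$, $e=1_S-x$ and $\eta=\max\{\delta,\|Ae\|/3\}$. If $\eta>\eta_0$, then (5) follows from $\|A\|\le\sqrt m$.

Otherwise let $x'=1_S-u_\eta$. Its residual does not exceed that of $x$. Indeed it is zero if $\eta=\delta$, and for $\eta>\delta$

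$$\|Ax'-z'\|\le2\eta\le\|Ae\|-\delta\le\|Ax-z'\|.$$

Minimality of $x$ now forces $\|x-x_0\|\le\|x'-x_0\|$. Lemma 2 gives $\|e\|_1\ge G(\eta)/4$, while Lemma 1 and (H2) give $\|e\|_1^3\le8\kappa\|e\|^2H(\eta)$. Since $\eta\ge\delta$, (5) follows. □

## 3 Rate of convergence for two directions

Let $m=2$ and use the coordinates $s=\ell_1$, $t=\ell_2$. The following lemma is a continuous version of the counting argument which bounds the number of edges of an acyclic flow; see [KL], and compare the staircases in [vDl].

**Lemma 4.** *Replace $C$ by $C'=\{\alpha\le x\le\beta\}$, where $\alpha\le\beta$ belong to $E$, and let $x_0\in E$. Let each of $x,x'$ be a regularized solution or an $x_0$-minimum norm solution, for arbitrary data and parameters. Then $e=x-x'$ satisfies*

$$\|e\|_1^3\lesssim\|\beta-\alpha\|^2\|Ae\|,$$

*and, if $\beta-\alpha$ is bounded, $\|e\|_1^2\lesssim\|\beta-\alpha\|_\infty\|Ae\|$.*

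**Proof.** By (2) it suffices to treat regularized solutions. Their optimality condition is

$$x=P_{C'}\big(x_0+\epsilon^{-2}A^*(z'-Ax)\big),$$

and the projection $P_{C'}$ acts pointwise and monotonically. So there are real Borel functions $f,g$ with $e\cdot(f(s)-g(t))>0$ a.e. on $\{e\ne0\}$.

Choose a bounded interval $I$ containing $\ell_1(\Omega)$ and $\ell_2(\Omega)$, and put

$$M(y)=\operatorname{meas}\{s\in I:f(s)\le y\}+\operatorname{meas}\{t\in I:g(t)\le y\},$$

$$v(s,t)=|M(f(s))-M(g(t))|.$$

As $M$ is bounded and nondecreasing, (1) yields

$$\int|e|v=\int e\,\big(M(f(s))-M(g(t))\big)\lesssim\|Ae\|.$$

Fix $t$ and let $B=\{s\in I:f(s)>g(t),\ v(s,t)<\lambda\}$. For $s\in B$ the set $\{s'\in I:g(t)<f(s')\le f(s)\}$ has measure less than $\lambda$. An increasing sequence of these sets covers $B$, so $\operatorname{meas}B\le\lambda$. The region $f(s)<g(t)$ is treated in the same way with $s$ fixed. Hence $\operatorname{meas}\{e\ne0,\ v<\lambda\}\lesssim\lambda$, and Lemma 1 applies. □

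**Theorem 5.** *Let $m=2$, $z\in F$ and $x_0\in E$.*

(i) *Every element of $X$ is qualified. In particular* (N) *holds.*

(ii) *If $\|z'-z\|\le\delta$, then $\|\hat x(z')-\hat x(z)\|\lesssim\delta^{1/4}$, and for all $\epsilon>0$*

$$\|x_\epsilon(z')-\hat x\|\lesssim(\delta+\epsilon\|x_0-\hat x\|)^{1/4}.$$

(iii) *If $S=\Omega\cap\{s>t\}$, $z=A1_S$ and $x_0$ is a constant in $[0,1]$, then $\mathcal E(\delta)\sim\delta^{1/4}$ as $\delta\to0$.*

**Proof.** Step 1. Let $x\in X$. The inclusion $T(X,x)\subset\ker A\cap T(C,x)$ is immediate. Conversely, let $y\in\ker A\cap T(C,x)$. Then $y\ge0$ where $x=0$, and $y\le0$ where $x=1$. The functions

$$y_k=k\big(P_C(x+y/k)-x\big)$$

lie pointwise between $0$ and $y$, and converge to $y$ a.e. and in $E$.

Let $C'$ consist of the functions between $0$ and $y_k$, and take $y_k$ as a-priori guess. The minimum norm solution for the data $Ay_k$ is $y_k$. Call $y_k'$ the one for the data $0$. By Lemma 4,

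$$\|y_k-y_k'\|_1^3\lesssim\|y\|^2\|Ay_k\|\to0.$$

Since $|y_k-y_k'|\le|y|$, it follows that $y_k'\to y$ in $E$. Finally $x+y_k'/k\in X$, so $y\in T(X,x)$. Condition (N) follows from [CK, Theorem 4].

Step 2. Lemma 4 with $C'=C$ gives $\|e\|^4\le\|e\|_1^2\lesssim\|Ae\|$. Part (ii) follows from (3) and from the nonexpansiveness of the projection onto $A(C)$.

Step 3. For (iii) take $v=|s-t|$. By (1), (H2) holds with $H(\eta)=c\eta$. Fix a Lipschitz function $\zeta\not\equiv0$ with $0\le\zeta\le\frac12$ and sufficiently small support near $0$. For small $h$,

$$u=\zeta(s+t)\operatorname{sign}(s-t)\,1_{\{|s-t|<h\}}$$

is a perturbation of $S$ supported in $\frac12\Omega$, and $\|u\|_1\sim h$. Moreover

$$\int u\,dt=\int_0^h\big(\zeta(2s-y)-\zeta(2s+y)\big)\,dy=O(h^2),$$

and likewise for $\int u\,ds$. Chords meeting $\frac12\Omega$ have length at least $\sqrt3$, so $\|Au\|\lesssim h^2$. Thus (H1) holds with $G(\eta)=c\sqrt\eta$, and Lemma 3 gives (iii). □

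## 4 Rate of convergence for three or more directions

Throughout this section $m\ge3$ and $x_0$ is a constant in $[0,1]$. Rescaling $\ell_1$ and $\ell_2$ does not change $A$, so we may assume

$$\ell_1=s,\qquad\ell_2=t,\qquad\ell_3=r:=s+t.$$

**(i) A null function with prescribed signs.** For $b>\frac12$ put $K=2^{b+2}-1$ and

$$\Phi=|s|^{-b}+|t|^{-b}-K|r|^{-b}.$$

For $b=2$ one has $s^2t^2r^2\,\Phi=(s^2+st+t^2)^2-16s^2t^2$.

Write $s=\tau r$ and $t=(1-\tau)r$, so that $ds\,dt=|r|\,dr\,d\tau$. Then

$$\Phi=|r|^{-b}(g_b(\tau)-K),\qquad g_b(\tau)=|\tau|^{-b}+|1-\tau|^{-b}.$$

The function $g_b$ is symmetric about $\frac12$. It increases from $0$ to $\infty$ on $(-\infty,0)$, and decreases from $\infty$ to $2^{b+1}<K$ on $(0,\frac12)$. Hence $g_b-K$ has four simple zeros $-q,\ p,\ 1-p,\ 1+q$, and is positive exactly on $(-q,p)\cup(1-p,1+q)$. Since $g_b(-p)<g_b(p)$, we have $0<q<p<\frac12$.

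**Lemma 6.** *For all sufficiently small $\theta,h>0$ there are $a>0$ with $|a-b|\lesssim\theta$ and $U\in L^1(\mathbf R^2)$ such that:*

(a) *$U\Phi\ge0$;*

(b) *$\int Uf(\ell_i)=0$ for $i=1,2,3$ and all bounded Borel functions $f$;*

(c) *$U=0$ unless $|r|\le2$ and both $|s|$ and $|t|$ lie in $[\frac q2|r|,\,2|r|]$;*

(d) *$|U|\lesssim1+h^2\theta^{-1}|r|^{a-2}$;*

(e) *$\int_{|r|>1/2}|U|\gtrsim h$.*

**Proof.** Step 1 (two profiles). Let $\theta,h<\min\{\frac q2,\frac12-p\}$. Define $\phi$ and $\chi$ on $\tau<\frac12$ by

$$\phi=1_{(-q,-q+h)}-1_{(-q-h,-q)},\qquad \chi=\theta^{-1}\big(1_{(-q,-q+\theta)}-1_{(p,p+\theta)}\big),$$

and extend them symmetrically about $\frac12$. Both have integral zero, have the sign of $g_b-K$ where they do not vanish, and are supported in $\frac q2\le|\tau|\le2$.

Step 2 (choice of $a$). We have

$$\int\chi(\tau)|\tau|^{-a}d\tau=\int_0^1\big(g_a(-q+\theta y)-g_a(p+\theta y)\big)\,dy=:\Delta(a,\theta).$$

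The function $\Delta$ is smooth near $(b,0)$ and vanishes at that point. Also

$$\Delta(a,0)=a\Big(\int_q^py^{-a-1}dy-\int_{1-p}^{1+q}y^{-a-1}dy\Big).$$

At $a=b$ the two integrals are equal, and $-\log y$ is larger on the first interval than on the second. Therefore $\partial_a\Delta(b,0)>0$. The implicit function theorem provides $a=b+O(\theta)$ with

$$\int\chi(\tau)|\tau|^{-a}d\tau=0. \tag{6}$$

Step 3 (two radial factors). For $\psi\in\{\phi,\chi\}$ put

$$\Psi_\psi(r)=\int\psi(\tau)\,\big(1-|r/\tau|^a\big)_+\,d\tau.$$

Both functions vanish for $|r|\ge2$. On $|\tau|\ge q/2$ the kernel is nondecreasing in $|\tau|$, with Lipschitz constant $\lesssim|r|^a$. Each positive block of $\phi$ is adjacent to a negative block of the same length $h$ with larger $|\tau|$. Hence

$$0\le-\Psi_\phi(r)\lesssim h^2|r|^a.$$

Next, $|\Psi_\chi|\le4$, and $\Psi_\chi(r)=0$ for $|r|\le q/2$ by (6). With $k(y)=\int_{|\tau|>y}\chi\,d\tau$,

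$$\Psi_\chi(r)=a|r|^a\int_{|r|}^\infty k(y)\,y^{-a-1}dy. \tag{7}$$

Ordered by increasing $|\tau|$, the four blocks of $\chi$ have integrals $1,-1,-1,1$. The first two lie in $|\tau|<\frac12$ and the others in $|\tau|>\frac12$. So $k\le0$ on $(0,\frac12)$, $k\ge0$ on $(\frac12,\infty)$, and $k=1$ on $(1-p,1)$.

As a function of $|r|$, the integral in (7) thus starts at zero, is nondecreasing up to $\frac12$, and is then nonincreasing with final value zero. Consequently $\Psi_\chi\ge0$. Moreover $\Psi_\chi\ge a2^{-a}p$ for $\frac12\le|r|\le1-p$.

Step 4. Define

$$U=r^{-2}\big(\phi(\tau)\Psi_\chi(r)-\chi(\tau)\Psi_\phi(r)\big).$$

Both $\phi\Psi_\chi$ and $-\chi\Psi_\phi$ have the sign of $\Phi$, so they do not cancel. Properties (a), (c), (d) and (e) follow from Steps 1 and 3, and (c), (d) give $U\in L^1$. For $i=3$, (b) holds because $\int\phi=\int\chi=0$.

For $i=1$ suppose first that $f$ vanishes near $0$. The substitution $r=\tau'y$ gives

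$$\iint\phi(\tau)\Psi_\chi(r)f(\tau r)\,d\tau\frac{dr}{|r|}=\iiint\phi(\tau)\chi(\tau')(1-|y|^a)_+\,f(\tau\tau'y)\,d\tau\,d\tau'\frac{dy}{|y|}.$$

The right side converges absolutely and is symmetric in $\phi$ and $\chi$. Hence $\int Uf(s)=0$. Dominated convergence removes the restriction on $f$. The case $i=2$ follows because $U$ is symmetric in $s$ and $t$. □

**(ii) The polygonal sets.** The remaining directions are handled by the classical alternating sum of translates; compare [L]. For $i\ge4$ choose $w_i\in\ker\ell_i$. For $J\subset\{4,\dots,m\}$ put

$$\xi_J=\sum_{i\in J}w_i,\qquad\sigma_J=(-1)^{\#J}.$$

When $m=3$ there is only the point $\xi_\emptyset=0$. We require

$$\ell_1(\xi_{J_1})+\ell_2(\xi_{J_2})-\ell_3(\xi_{J_3})\ne0\quad\text{unless }J_1=J_2=J_3. \tag{8}$$

An index $i$ lying in some but not all of the three sets contributes $\pm\ell_j(w_i)$ for some $j\le3$, and $\ell_j$ does not vanish identically on $\ker\ell_i$. So (8) excludes only finitely many hyperplanes of choices, and it can be met with all $\xi_J\in\frac14\Omega$. Taking two of the sets equal shows that, for each $i\le3$, the numbers $\ell_i(\xi_J)$ are distinct.

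For $i\le3$ define strips and hexagons by

$$\Sigma_{i,J}=\{|\ell_i-\ell_i(\xi_J)|<R\},\qquad Q=\{|s|,|t|,|r|<R\},\qquad Q_J=\xi_J+Q.$$

Fix $R\le\frac12$ so small that all $Q_J$ lie in $\frac12\Omega$, distinct parallel strips are disjoint, and

$$\bigcap_{i\le3}\ \bigcup_J\Sigma_{i,J}=\bigcup_JQ_J. \tag{9}$$

This is possible by (8). Our polygonal sets are

$$S_b=\bigcup_J\Big(\xi_J+\{\xi\in Q:\sigma_J\Phi(\xi)>0\}\Big).$$

For a function $V$ satisfying (a) and (c), put

$$(\mathcal TV)(\xi)=\sum_J\sigma_J\,V\big(5(\xi-\xi_J)/R\big).$$

The term with index $J$ is supported in $Q_J$, and $\mathcal TV$ is adapted to $S_b$. For $i\ge4$ its integrals over the lines $\ell_i=\text{const}$ vanish, because the terms $J$ and $J\cup\{i\}$, $i\notin J$, cancel. By Lemma 6,

$$0\ne\mathcal TU\in\ker A\ \text{ if }a>1,\qquad\mathcal TU\text{ is bounded if }a\ge2. \tag{10}$$

Here $a>1$ ensures, by (c) and (d), that $U\in L^2$.

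**Lemma 7.** *For all small $\rho>0$ there is a perturbation $u^\rho$ of $S_b$ with $\|Au^\rho\|\le\rho^{3/2}$ and*

$$\|u^\rho\|_1\gtrsim\begin{cases}\rho^{1-b/2}(\log1/\rho)^{-1/2}&\text{if }b\le2,\\ 1&\text{if }b>2.\end{cases}$$

*Its support lies in $\bigcup Q_J$, at positive distance from the lines $\ell_i=\ell_i(\xi_J)$, $i\le3$.*

**Proof.** If $b>2$, fix $\theta=h$ so small that $a>2$. If $b\le2$, take $\theta=1/\log(1/\rho)$ and $h^2=\theta\rho^{2-b}$. In the latter case, for $\rho<|r|\le2$,

$$h^2\theta^{-1}|r|^{a-2}=(\rho/|r|)^{2-b}|r|^{a-b}\lesssim1.$$

In both cases $V=U1_{\{|r|>\rho\}}$ satisfies $|V|\lesssim1$ and $\int|V|\gtrsim h$.

By (b), $V$ has integral zero over almost every line $r=\text{const}$. In particular $\int V=0$. On a line $s=\text{const}$ with $|s|>2\rho$ we have $V=U$ by (c), so these integrals also vanish almost everywhere. If $|s|\le2\rho$, then $|t|\le8\rho/q$ on the support, and the line integral is $O(\rho)$. The same holds with $s$ and $t$ exchanged.

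Chords meeting $\frac12\Omega$ have length at least $\sqrt3$, so $\|A\mathcal TV\|\lesssim\rho^{3/2}$. Take for $u^\rho$ a small fixed positive multiple of $\mathcal TV$. The assertion on the support follows from (c). □

**(iii) Logarithmic and Hölder rates.** For the upper bounds we truncate the three terms of $\Phi$ separately:

$$\Phi^L=\min\{|s|^{-b},L\}+\min\{|t|^{-b},L\}-\min\{K|r|^{-b},L\}.$$

Let $(d,\vartheta)$ be polar coordinates in the $(s,t)$-plane, and put $v_0=\min\{1,d^b|\Phi|\}$. This function depends only on $\vartheta$. It is continuous, and it vanishes only at the eight simple zeros of $\Phi$ on the circle. Hence

$$\operatorname{meas}\{\vartheta:v_0<\lambda\}\lesssim\lambda. \tag{11}$$

**Lemma 8.** *There is a constant $\mu\ge2$ with the following property. If $e$ is integrable, $e\Phi\ge0$, $\rho>0$ and $L=\mu\rho^{-b}$, then*

$$\int_{d>\rho}|e|\,v_0\,d^{-b}\le\int e\,\Phi^L+2L\int_{d\le\rho}|e|.$$

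**Proof.** Any two of $s,t,r$ are coordinates of the plane. For large $\mu$ it follows that, where $d>\rho$, at most one of $|s|^{-b}$, $|t|^{-b}$, $K|r|^{-b}$ exceeds $L/4$.

If none exceeds $L$, then $\Phi^L=\Phi$. Otherwise $\Phi$ and $\Phi^L$ both have the sign of the large term, and $|\Phi^L|\ge L/2\ge d^{-b}$. Thus $e\Phi^L\ge|e|v_0d^{-b}$ for $d>\rho$. For $d\le\rho$ use $|\Phi^L|\le2L$. □

**Theorem 9.** *Let $m\ge3$, let $x_0\in[0,1]$ be constant, and let $z=A1_{S_2}$. Then $X=\{1_{S_2}\}$, this solution is not qualified, and* (N) *fails. As $\delta\to0$ and $\epsilon\to0$ respectively,*

$$\mathcal E(\delta)\sim(\log1/\delta)^{-1/4},\qquad\|x_\epsilon(z)-\hat x\|\sim(\log1/\epsilon)^{-1/4}.$$

**Proof.** Write $S=S_2$. Lemma 7 with $\rho=\eta^{2/3}$ gives (H1) with $G(\eta)=c(\log1/\eta)^{-1/2}$. We shall verify (H2) with $H(\eta)=c/\log(1/\eta)$, for the weight $v$ which equals $v_0(\cdot-\xi_J)$ on $Q_J$ and $1$ elsewhere. By (11) this weight meets the requirement of Lemma 3.

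Step 1 (localization). Let $e\in1_S-C$ and $\|Ae\|\le3\eta$. For $i\le3$ we have $e\le0$ outside $\bigcup_J\Sigma_{i,J}$, and the characteristic function of that region is a function of $\ell_i$. By (1) and (9),

$$\int_{\Omega\setminus\bigcup Q_J}|e|\lesssim\eta. \tag{12}$$

Fix $J$, and put $e_J=\sigma_J\,e(\xi_J+\cdot)$ on $Q$ and $e_J=0$ elsewhere. Then $|e_J|\le1$, $e_J\Phi\ge0$, and $e_J=0$ for $d\ge1$. The strip $\Sigma_{i,J}$ meets no hexagon other than $Q_J$. Testing (1) with functions supported in this strip and using (12), we find

$$\Big|\int e_Jf(\ell_i)\Big|\lesssim\eta\|f\|_\infty,\qquad i\le3.$$

In particular $\int e_J\Phi^L\lesssim\eta L$.

Step 2 (a differential inequality). For $y\ge0$ let $n(y)$ and $w(y)$ be the integrals of $|e_J|$ and $|e_J|v_0$ with respect to $\vartheta$ over the circle $d=\exp(-y)$. Then $w\le2\pi$, and $n^2\lesssim w$ by (11) and Lemma 1. Define

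$$Y(y)=\int_0^yw(y')\,dy',\qquad D(y)=\int_y^\infty\exp(2y-2y')\,w(y')\,dy',\qquad Z=Y+D.$$

We have $0\le D\le\pi$, $Z'=2D$, and $Z(0)=\iint|e_J|v_0\,ds\,dt$. Lemma 8 with $b=2$ and $\rho=\exp(-y)$ gives

$$Y(y)\lesssim\eta\exp(2y)+\int_y^\infty\exp(2y-2y')\,n(y')\,dy'.$$

By the Cauchy–Schwarz inequality, $Y^2\lesssim\eta^2\exp(4y)+D$. Since $D^2\le\pi D$, there is a constant $c_1$ such that

$$Z^2\le c_1(Z'+\eta)\quad\text{on }[0,N],\qquad N=\tfrac14\log(1/\eta).$$

Suppose $Z(0)^2>2c_1\eta$. As $Z$ is nondecreasing, $Z^2\le2c_1Z'$ on $[0,N]$. Integrating $Z'/Z^2$ gives $Z(0)\le2c_1/N$. In either case $Z(0)\lesssim1/\log(1/\eta)$. Summing over $J$ and adding (12) proves (H2).

Step 3 (the rates). Lemma 3 now gives uniqueness, both bounds for $\mathcal E(\delta)$, and the upper bound for exact data.

For the remaining lower bound let $e=1_S-x_\epsilon(z)$. Comparison with $1_S-u_{\epsilon^2}$ in $(\mathcal P_\epsilon)$ shows that Lemma 2 applies with $\gamma=\epsilon^2$. So $\|e\|_1\gtrsim(\log1/\epsilon)^{-1/2}$. By (3) and (H2), $\int|e|v\lesssim1/\log(1/\epsilon)$. Lemma 1 yields $\|e\|^2\gtrsim(\log1/\epsilon)^{-1/2}$.

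Step 4 (failure of (N)). Fix $\theta=h$ so small that $a>1$, and let $u=\mathcal TU$. By (10), $-u$ is a nonzero element of $\ker A\cap T(C,\hat x)$, whereas $T(X,\hat x)=\{0\}$. So $\hat x$ is not qualified.

Every element of the closed cone in (N) has a nonpositive inner product with $-u$. But $\int u=0$, and therefore

$$\langle x_0-\hat x,-u\rangle=\int_Su=\tfrac12\|u\|_1>0.\qquad\square$$

Below the critical exponent the same construction produces Hölder rates.

**Theorem 10.** *Let $m=3$, let $x_0\in[0,1]$ be constant, and let $\frac12<b<2$. Put $\nu=(2-b)/6$, $S=\Omega\cap\{\Phi>0\}$ and $z=A1_S$. Then $X=\{1_S\}$, and for small $\delta$*

$$\delta^\nu(\log1/\delta)^{-3/4}\lesssim\mathcal E(\delta)\lesssim\delta^\nu.$$

**Proof.** Take $\rho=\eta^{2/3}$. Since $S\cap Q=S_b$, Lemma 7 gives (H1) with $G(\eta)=c\eta^{2\nu}(\log1/\eta)^{-1/2}$.

For $L=\mu\rho^{-b}$ each term of $\Phi^L$ has norm $\lesssim\rho^{1/2-b}$ in $E$, because $b>\frac12$. Let $e\in1_S-C$ with $\|Ae\|\le3\eta$. As $d$ is bounded on $\Omega$, Lemma 8 and (1) give

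$$\int|e|v_0\lesssim\eta\rho^{1/2-b}+\rho^{2-b}+\rho^2\lesssim\eta^{4\nu}.$$

Apply Lemma 3 with $v=v_0$ and $H(\eta)=c\eta^{4\nu}$. □

**(iv) Discontinuity and arbitrarily slow convergence.**

**Theorem 11.** *Let $m\ge3$ and let $x_0\in[0,1]$ be constant.*

(i) *The map $z\mapsto\hat x(z)$ from $A(C)$ to $E$ is discontinuous at $A1_{S_3}$.*

(ii) *Let $\omega$ be any positive function with $\omega(0+)=0$. There is a measurable $S\subset\Omega$ such that, for $z=A1_S$, the solution $1_S$ is unique and qualified, and $\mathcal E(\delta)\ge\omega(\delta)$ for all small $\delta$.*

**Proof.** Step 1 (a class of qualified solutions). Let $f_1,f_2,f_3$ be bounded. Assume that for each $i$ the real line is, up to a countable set, a union of open intervals on each of which $f_i$ is either a constant $\pm1$, or analytic with $f_i''$ nowhere zero. Put $\Theta=\sum_{i\le3}f_i(\ell_i)$.

Then $\Theta\ne0$ a.e. Otherwise, by analyticity, $\Theta$ would vanish on a nonempty intersection of three of the corresponding open strips. Differentiating twice gives $f_1''=f_2''=f_3''=0$ there. So $\Theta$ would be an odd integer there, a contradiction.

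Let $S=\Omega\cap\{\Theta>0\}$. An adapted $e\in\ker A$ satisfies $\int|e||\Theta|=\int e\Theta=0$, and hence vanishes. Thus $\ker A\cap T(C,1_S)=\{0\}$. So $1_S$ is the only solution for its data, and it is qualified.

Step 2 (proof of (i)). Let $b=3$. For $|y|<R$ and all $J$ define

$$f_i^L(\ell_i(\xi_J)+y)=\begin{cases}\sigma_J\min\{1,|y|^{-3}/L\}&\text{for }i=1,2,\\-\sigma_J\min\{1,K|y|^{-3}/L\}&\text{for }i=3,\end{cases}$$

and put $f_i^L=-1$ elsewhere. Step 1 applies to $\Theta^L=\sum f_i^L(\ell_i)$. Hence $x^L=1_{\{\Theta^L>0\}}$ satisfies $\hat x(Ax^L)=x^L$.

On $Q_J$ we have $L\Theta^L=\sigma_J\Phi^L(\cdot-\xi_J)$. At almost every point outside the hexagons, (9) shows that one term of $\Theta^L$ equals $-1$, while the others equal $-1$ or tend to $0$ as $L\to\infty$. Therefore $x^L\to1_{S_3}$ a.e. and in $E$.

Now fix $\theta=h$ so small that $a>2$. By (10), a small positive multiple of $\mathcal TU$ is a nonzero perturbation of $S_3$ lying in $\ker A$. Lemma 2 then shows that $\hat x(A1_{S_3})\ne1_{S_3}$. This proves (i).

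Step 3 (proof of (ii)). Keep $b=3$. Choose $\xi_*\in\Omega$ with $\ell_i(\xi_*)\ne0$ for $i\le3$, and put

$$\Lambda_k(\xi)=2^{-k}(\xi_*+\lambda\xi),\qquad k\ge1.$$

For small fixed $\lambda>0$ the discs $\Lambda_k\Omega$ lie in $\Omega$, and for each $i\le3$ the intervals $\ell_i(\Lambda_k\Omega)$ are pairwise disjoint.

Extend $u^\rho\circ\Lambda_k^{-1}$ by zero to $\Omega$. By Lemma 7 its $L^1$ norm is at least some $\gamma_k>0$ independent of $\rho$. Testing against functions of $\ell_i$ and changing variables gives

$$\|A(u^\rho\circ\Lambda_k^{-1})\|\le2^{-k}\lambda\|Au^\rho\|\le\rho^{3/2}.$$

Make three choices in turn:

- numbers $\delta_k\downarrow0$ with $\omega(\delta)\le\gamma_k/8$ for $\delta\le\delta_k$;
- small $\rho_k>0$ with $\rho_k^{3/2}\le\delta_{k+1}$;
- levels $L_k$ so large that no truncation occurs in $\Theta^{L_k}$ on the support of $u^{\rho_k}$.

The last choice is possible by Lemma 7, and it gives $u^{\rho_k}\Theta^{L_k}\ge0$. Define

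$$f_i(\ell_i(\Lambda_k\xi))=f_i^{L_k}(\ell_i(\xi))\qquad\text{for }\xi\in\Omega,\ k\ge1,$$

and $f_i=-1$ elsewhere. Step 1 provides a set $S$ for which $1_S$ is a unique and qualified solution. Since $\Theta\circ\Lambda_k=\Theta^{L_k}$ on $\Omega$, each $u_k=u^{\rho_k}\circ\Lambda_k^{-1}$ is a perturbation of $S$.

For $\delta_{k+1}<\delta\le\delta_k$ take $z'=A(1_S-u_k)$. Then $\|z'-z\|\le\delta$, and $\|x_\epsilon(z')-x_0\|\le\|1_S-u_k-x_0\|$ for every $\epsilon>0$. By Lemma 2,

$$\|x_\epsilon(z')-1_S\|\ge\frac{\gamma_k}{4\sqrt\pi}\ge\omega(\delta).\qquad\square$$

**Remark 12.** The lower bounds for $\mathcal E(\delta)$ are not a defect of Tikhonov's method. Each was obtained with attainable data $z'$ independent of $\epsilon$. By (2) the same bound holds for $\|\hat x(z')-\hat x(z)\|$. Both minimum norm solutions are compatible with the observation $z'$ at noise level $\delta$. Any reconstruction method therefore misses one of them by at least half the bound.

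**Remark 13.** Theorem 9 shows that the qualification result [CK, Proposition 3] does not extend to pointwise bounds in $L^2$, and that qualification cannot be dropped from [CK, Theorem 4], even when $A$ has closed range. Theorem 11(ii) shows that, for the same operator, no rate survives if (R) is weakened to (N) in [CK, Theorem 7(ii)]. The examples use both bounds of the box, and we make no claim for the constraint $x\ge0$ alone. We have not decided whether the logarithmic factor in Theorem 10 can be removed.
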